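# What Ordinal Complementarities Do and Do Not Imply for Fictitious Play

Claude

*Autonomous unpublished manuscript*

**Abstract** Fictitious play is known to converge in nondegenerate bimatrix games with ordinal complementarities and diminishing marginal returns (Berger, 2003, 2008). The last assumption is cardinal, and we ask what remains without it. If it is weakened to its ordinal counterpart, quasiconcavity, then alternating fictitious play never returns to a strategy pair it has left, and so ends in a strict equilibrium. From almost all initial beliefs the continuous-time process converges as well, and so does the simultaneous process if the initial beliefs carry enough weight. If the assumption is dropped, any behavior can be approximated. Every $n\times m$ game is simulated, up to an arbitrarily small error in the best responses, by every member of an open set of $13n\times 13m$ games with ordinal complementarities. This happens from an open set of initial beliefs of sufficient weight, and the beliefs stay away from equilibrium. In these games even logit fictitious play with small noise fails to converge with positive probability, although it converges almost surely under strict cardinal complementarities.

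*JEL classification numbers:* C72, D83.

**Key words** Fictitious Play, Ordinal Complementarities, Single Crossing, Quasiconcavity, Limit Cycles.

## 1 Introduction

In Brown's (1951) *fictitious play* (FP), each player repeatedly chooses a best response to the empirical distribution of her opponent's past choices. Since Shapley (1964) showed that the beliefs may cycle, much work has gone into finding economic conditions which prevent this.

Complementarity is a leading candidate. Krishna (1992) proved convergence, under a tie-breaking rule, for games with strategic complementarities and diminishing marginal returns. Building on Hofbauer and Sandholm (2002), Benaïm and Faure (2012) showed that logit fictitious play converges almost surely in all strictly supermodular games.

Much of the theory of supermodular games needs only an ordinal single-crossing condition (Milgrom and Shannon, 1994). Berger (2003, 2008) brought this insight to learning. He proved that in nondegenerate games, *ordinal complementarities* and diminishing marginal returns suffice for convergence. Without diminishing returns, he obtained convergence of the continuous-time process in $3\times m$ and $4\times4$ games (Berger, 2007b).

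Berger's theorem is only half ordinal, however. An increasing transformation of payoffs can destroy diminishing returns, and the condition fails in standard models such as price competition with logit demand. It is also central to the proof, because it makes the players move between neighboring strategies. Two questions arise. Is there a purely ordinal version of the theorem? And what do ordinal complementarities achieve on their own? We answer both.

First, we replace diminishing returns by quasiconcavity (Theorem 1). In a nondegenerate quasiconcave $n\times m$ game with ordinal complementarities, Brown's original alternating process switches at most $nm-1$ times and ends in a strict equilibrium. The same holds in continuous time for almost all initial beliefs. From these beliefs the simultaneous process also converges, provided that their weight is large. Players may now jump, and improvement cycles may exist, so acyclicity arguments do not apply. We use instead a version of the Improvement Principle of Monderer and Sela (1997) which compares choices made arbitrarily far apart.

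Second, ordinal complementarities alone are compatible with any dynamics, up to a small error (Theorem 2). For every bimatrix game $G$ and every $\delta>0$ we construct an open set of games with ordinal complementarities in which FP projects onto FP in $G$ with $\delta$-best responses, and stays away from equilibrium. This holds for simultaneous, alternating and continuous-time play, from an open set of initial beliefs of sufficient weight. It follows that the theorem of Benaïm and Faure has no ordinal version.

The second result is in the spirit of Smale (1976), who embedded arbitrary dynamics in competitive systems. In the corresponding cooperative systems, which are the analog of supermodular games, the embedded dynamics lie on a repelling set. Our embedding is stable. Andrade et al. (2021) prove a universality theorem for the replicator dynamics in unrestricted games. The use of linear return maps for FP goes back to Rosenmüller (1971), see also Krishna and Sjöström (1998).

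Section 2 fixes notation, and Section 3 provides two general tools. Sections 4 and 5 prove the two theorems, and Section 6 discusses their scope.

## 2 Notation and Definitions

### 2.1 Fictitious Play

In a bimatrix game $(A,B)$, player 1 chooses a row $i\in N=\{1,\dots,n\}$ and player 2 a column $j\in M=\{1,\dots,m\}$. They receive $a(i,j)$ and $b(i,j)$. The mixed strategy simplices are $S_n$ and $S_m$. Unit vectors are written $\mathbf e_i$, and $\mathbf 1$ is a vector of ones. We denote pure best response sets by $BR_1,BR_2$ and mixed ones by $br_1,br_2$. A *$\delta$-best response* earns at most $\delta$ less than a best response.

A process starts at a time $t_0\ge1$, its *initial weight*, with initial beliefs $(\mathbf x(t_0),\mathbf y(t_0))\in S_n\times S_m$. We put $\mathbf X(t)=t\mathbf x(t)$ and $\mathbf Y(t)=t\mathbf y(t)$.

**Definition 1** *A* simultaneous *FP process satisfies*
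$$\mathbf X(t+1)=\mathbf X(t)+\mathbf e_i,\qquad \mathbf Y(t+1)=\mathbf Y(t)+\mathbf e_j$$
*with $i\in BR_1(\mathbf y(t))$ and $j\in BR_2(\mathbf x(t))$. An* alternating *FP process has $j\in BR_2(\mathbf x(t+1))$ instead. A* continuous-time *FP process is a Lipschitz path with $\dot{\mathbf X}\in br_1(\mathbf y)$ and $\dot{\mathbf Y}\in br_2(\mathbf x)$ almost everywhere.*

The alternating version is the one Brown defined (see Berger, 2007a). No tie-breaking rule is imposed.

### 2.2 Complementarities, Nondegeneracy, and Quasiconcavity

**Definition 2** *A game is* nondegenerate *if no column of $A$ and no row of $B$ has two equal entries. It has* ordinal complementarities *(OC) if, whenever $i<i'$ and $j<j'$,*
$$a(i',j)>a(i,j)\Rightarrow a(i',j')>a(i,j'),\qquad b(i,j')>b(i,j)\Rightarrow b(i',j')>b(i',j).$$

Following Berger (2003), we call a game with both properties an NDGOC.

**Definition 3** *A game is* quasiconcave *if $a(i',j)\ge\min\{a(i,j),a(i'',j)\}$ for all $i<i'<i''$ and all $j$, and likewise for player 2.*

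Diminishing marginal returns means that payoffs are strictly concave in the own strategy. Quasiconcavity is exactly the ordinal content of this condition. Indeed, in a nondegenerate quasiconcave game, assigning the payoff $-2^k$ to the $k$-th best reply against each pure strategy produces diminishing returns.

The properties in Definitions 2 and 3 are preserved when the players are exchanged. In nondegenerate games they are also preserved when both strategy orders are reversed.

## 3 Some Properties of Fictitious Play

If a player uses one strategy and later another, the second must have done better than the first at some moment in between.

**Definition 4** *A finite or infinite sequence $(i_t,j_t)$ in $N\times M$ is a* justified path *if consecutive pairs differ in exactly one coordinate and, for all $s<t$,*
$$i_s\ne i_t\ \Rightarrow\ a(i_t,j_\tau)>a(i_s,j_\tau)\ \text{ for some }\tau\in[s,t],$$
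$$j_s\ne j_t\ \Rightarrow\ b(i_\tau,j_t)>b(i_\tau,j_s)\ \text{ for some }\tau\in[s,t].$$

The case $t=s+1$ is the Improvement Principle. If an alternating process chooses the rows $r_1,r_2,\dots$ and the columns $c_1,c_2,\dots$, its *path* is $(r_1,c_1),(r_2,c_1),(r_2,c_2),\dots$, with immediate repetitions deleted.

**Lemma 1** *In a nondegenerate game, the path of an alternating FP process is justified. So is any sequence of pure pairs played on consecutive time intervals by a continuous-time FP process, if the players switch one at a time.*

*Proof* Let $i$ be a best response to $\mathbf Y$, and let $i'\ne i$ be a best response to $\mathbf Y+\sum_{j\in J}w_j\mathbf e_j$, where $J\neq\emptyset$ and all $w_j>0$. Subtracting the two optimality conditions gives
$$\sum_{j\in J}w_j\,[a(i',j)-a(i,j)]\ge0 .$$
No term is zero, so one is positive. In the alternating case, apply this to $r_k$ and $r_l$ with $k<l$. The columns $c_k,\dots,c_{l-1}$ all appear between any occurrence of $r_k$ and any occurrence of $r_l$, endpoints included. In continuous time, apply it at interior times of the two intervals. Player 2 is treated in the same way. □

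The second tool is a standard perturbation argument. Let $\Omega$ be compact and convex, and let $Q\subset\Omega$ be a finite set of *targets*. Each $\mathbf q\in Q$ is *admissible* on a closed set $F_{\mathbf q}$, and these sets cover $\Omega$. Consider
$$\dot{\mathbf z}\in\operatorname{conv}\{\mathbf q:\mathbf z\in F_{\mathbf q}\}-\mathbf z. \tag{1}$$
A *$\gamma$-solution* is a Lipschitz curve in $\Omega$ such that, almost everywhere, $\dot{\mathbf z}+\mathbf z$ lies within $\gamma$ of $\operatorname{conv}\{\mathbf q:\operatorname{dist}(\mathbf z,F_{\mathbf q})\le\gamma\}$. We call a compact set *asymptotically stable* if it is Lyapunov stable and uniformly attracts all solutions starting in some neighborhood.

In the time scale $\log t$, continuous-time FP has the form (1), and is then called the best response dynamics. Interpolating $(\mathbf X,\mathbf Y)$ linearly turns both discrete processes into $\gamma$-solutions with $\gamma=O(1/t_0)$.

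**Lemma 2** *(i) Every sequence of $\gamma$-solutions with $\gamma\to0$ has a subsequence converging to a solution of (1), uniformly on bounded intervals.*

*(ii) If $\Lambda$ is asymptotically stable and $\alpha>0$, there are $\beta,\gamma>0$ such that every $\gamma$-solution starting within $\beta$ of $\Lambda$ stays within $\alpha$ of $\Lambda$.*

*Proof* (i) The curves are uniformly Lipschitz, so a subsequence converges to some $\mathbf z$. Near a given time $t$, its late members use only targets admissible at $\mathbf z(t)$. Taking difference quotients gives (1) wherever $\mathbf z$ is differentiable.

(ii) Choose $\beta$ and $T>0$ such that solutions starting at distance at most $\beta$ from $\Lambda$ stay within $\alpha/2$, and are within $\beta/2$ at time $T$. By (i), for small $\gamma$ the $\gamma$-solutions starting there stay within $\alpha$ on $[0,T]$ and are within $\beta$ at time $T$. Now iterate. □

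## 4 Fictitious Play in Quasiconcave NDGOCs

Fix a quasiconcave NDGOC and a justified path. Given a *reference row* $p$ and a *level* $q\in M$, call a row $i\ge p$ *far* if $a(i,q)<a(p,q)$, and *near* otherwise. Thus $p$ is near, and rows below $p$ are neither. By quasiconcavity, the far rows lie above all other rows. Moreover,
$$i\text{ near},\ \ i'\text{ far},\ \ j\le q\quad\Longrightarrow\quad a(i,j)>a(i',j), \tag{2}$$
$$i\text{ near},\ \ i'\le p<i,\ \ j\ge q\quad\Longrightarrow\quad a(i,j)>a(i',j). \tag{3}$$
For $j=q$, (2) holds by definition and (3) by quasiconcavity. OC and nondegeneracy extend them to the other columns. Near and far columns, relative to a reference column and a level in $N$, are defined symmetrically.

The next lemma is the core of the argument. We prove it for both players at once, by showing that a violation for one forces an earlier violation for the other.

**Lemma 3** *Let $p$ be a reference row, $q$ a level, and $s\le v\le t$. Suppose that*

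*(a) $i_s$ is near and $j_v=q=\max_{\tau\in[s,v]}j_\tau$;*

*(b) for $\tau\in[s,t]$, $j_\tau>q$ implies $i_\tau\ge p$.*

*If $i_t$ is far, then $j_t>q$. The same holds with the players exchanged.*

*Proof* Among all counterexamples, for either player, take one with the least $t$. We may assume that it has the stated form, so $i_t$ is far and $j_t\le q$. Call a time $\tau$ *high* if $j_\tau>q$, and *low* otherwise. By minimality, no far row is played at a low time in $[v,t-1]$.

*Step 1: the last move.* Since $i_s$ is near and $i_t$ is far, Definition 4 and (2) give a high time in $[s,t]$. Let $w$ be the last one, so $v<w<t$. The move at $w$ changes the column, and hence $i_{w+1}=i_w\ge p$ by (b). If this row were near, Definition 4 for the times $w+1$ and $t$ would contradict (2). So it is far, and therefore $w+1=t$.

It follows that $j_t\le q<j_{t-1}$ and $b(i_t,j_t)>b(i_t,j_{t-1})$. Quasiconcavity and nondegeneracy give
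$$b(i_t,q)>b(i_t,j_{t-1}). \tag{4}$$

*Step 2: a level for player 2.* Let $h(\tau)$ be the highest row played at a low time in $[v,\tau]$. Call $\tau\in(v,t]$ a *drop* if $\tau-1$ is high and $\tau$ is low. The row $h(t-1)$ is not far, so it is below $i_t$. By (4) and OC, the drop $\tau=t$ satisfies
$$b(h(\tau-1),q)>b(h(\tau-1),j_{\tau-1}). \tag{5}$$
Let $u$ be the first drop satisfying (5), and put $h=h(u-1)$.

Classify the columns relative to the reference column $q$ and the level $h$. Then $j_{u-1}$ is far. At every drop $\tau<u$, inequality (5) is reversed and $h(\tau-1)\le h$. So by OC, $j_{\tau-1}$ is near.

*Step 3: the hypotheses hold for player 2.* Choose a low time $v'\in[v,u-1]$ with $i_{v'}=h$. If $[v,v']$ contains no high time, put $s'=v$. Otherwise let $s'$ be its last high time. In that case $s'+1$ is a drop before $u$, and $i_{s'}=i_{s'+1}\le h$.

In both cases $j_{s'}$ is near and $i_{v'}=h=\max_{\tau\in[s',v']}i_\tau$, which is (a) for player 2. Also, if $\tau\in[s',u-1]$ and $i_\tau>h$, then $\tau$ is high. So (b) holds for player 2 up to time $u-1$.

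*Step 4: the conclusion fails for player 2.* Let $w'$ be the last time before $u$ at which the column is not far. Then $v'\le w'<u-1$. We claim that a row not exceeding $h$ is played during $[w',u]$.

If $w'$ is low, then $i_{w'}\le h$. If $w'$ is high, then $j_{w'}$ is near and $j_u\le q<j_{w'}$. Definition 4 gives $\tau\in[w',u]$ with $b(i_\tau,j_u)>b(i_\tau,j_{w'})$, and (3) for player 2 forces $i_\tau<h$. This proves the claim.

Since $i_{w'}=i_{w'+1}$ and $i_u=i_{u-1}$, there is a time $t'\in[w'+1,u-1]$ with $i_{t'}\le h$. The column $j_{t'}$ is far. Thus $(s',v',t')$ is a counterexample for player 2 with $t'<t$, a contradiction. □

Berger (2003, Lemma 7) showed that an improvement path with steps of length one cannot cycle, by exhibiting a quadrant which it cannot re-enter. We obtain such quadrants for justified paths with steps of any length. If the step from $(i_s,j_s)$ lowers the row or raises the column, define its *shadow* as $\{(i,j):i\ge i_s,\ j\le j_s\}$. If it raises the row or lowers the column, its shadow is $\{(i,j):i\le i_s,\ j\ge j_s\}$.

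**Lemma 4** *In a quasiconcave NDGOC, a justified path never visits the shadow of an earlier step. In particular, it visits no pair twice.*

*Proof* Suppose that $(i_t,j_t)$ is in the shadow of the step from $(i_s,j_s)$, with $t-s>0$ minimal. By symmetry, assume that this step lowers the row, and write $(p,q)=(i_{s+1},j_{s+1})$. Then $i_t\ge i_s>p$ and $j_t\le q$.

If the next step lowered the row or raised the column, its shadow would contain $(i_t,j_t)$, contrary to minimality. So its shadow is $\{i\le p,\ j\ge q\}$. Again by minimality, this set is not visited during $[s+2,t]$.

Hence the hypotheses of Lemma 3 hold for the reference row $p$, the level $q$, and the times $s+1,s+1,t$. Since $a(p,q)>a(i_s,q)$, the row $i_s$ is far, and so is $i_t$. Lemma 3 gives $j_t>q$, a contradiction. □

**Theorem 1** *Consider a quasiconcave $n\times m$ NDGOC.*

*(i) Every alternating FP process switches at most $nm-1$ times and converges to a strict Nash equilibrium.*

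*(ii) For all initial beliefs outside a closed null set, the continuous-time FP process is unique, switches at most $nm-1$ times, and converges to a strict Nash equilibrium. For each such pair of initial beliefs, every simultaneous FP process with sufficiently large initial weight converges to the same equilibrium.*

*Proof* (i) The bound follows from Lemmas 1 and 4. The last pair is played forever, so it is the limit of the beliefs and an equilibrium. It is strict by nondegeneracy.

(ii) Work in the linear space $L=\{(\mathbf X,\mathbf Y):\mathbf 1\cdot\mathbf X=\mathbf 1\cdot\mathbf Y\}$. Two strategies with a constant payoff difference are never tied. Any other two strategies of a player are tied on a hyperplane of $L$. By nondegeneracy, each pure direction $\mathbf e=(\mathbf e_i,\mathbf e_j)$ is transversal to all these *tie hyperplanes*.

Let $\Sigma_0$ be the family of intersections of a tie hyperplane of player 1 with one of player 2. These have codimension two. Let $\Sigma_{k+1}$ consist of the spaces $(S+\mathbb R\mathbf e)\cap H$, where $S\in\Sigma_k$, $\mathbf e$ is a pure direction, and $H$ is a tie hyperplane. By transversality and induction, they all have codimension at least two. Exclude the initial beliefs lying in some $S+\mathbb R\mathbf e$ with $S\in\Sigma_k$ and $k\le nm$. They form a closed null subset of $S_n\times S_m$.

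Away from the spaces in $\Sigma_0$, one player has a unique and locally constant best response. Any tie of the other player is then resolved immediately, by nondegeneracy. So until it meets such a space, the process is unique and piecewise pure, and the players switch one at a time, on tie hyperplanes. If it met such a space after $k\le nm$ switches, tracing it backwards would put its starting point in the excluded set. By Lemmas 1 and 4, an $nm$-th switch cannot occur. So play ends in a strict equilibrium $(i^*,j^*)$.

The beliefs at which $i^*$ and $j^*$ are the unique best responses form an open convex set containing $(\mathbf e_{i^*},\mathbf e_{j^*})$. No FP process leaves this set. The continuous-time process enters it in finite time. By uniqueness and Lemma 2(i), so does the simultaneous process if $t_0$ is large. □

For an application, take a price duopoly with constant unit costs and finite grids of prices above cost. Suppose that each demand is positive, log-supermodular, and log-concave in the own price, as logit demand is. In the absence of payoff ties this is a quasiconcave NDGOC. Theorem 1 applies whatever strictly increasing utility functions the firms have over profits.

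Part (i) is false for simultaneous updating. To see this, let $(A,B)$ be Shapley's $3\times3$ game, whose best response dynamics has an asymptotically stable cycle containing no equilibrium (Shapley, 1964; Gaunersdorfer and Hofbauer, 1995). Give the players the lexicographically ordered strategies $(\sigma,i)$ and $(\sigma',j)$, with $\sigma,\sigma'=\pm1$, and the payoffs
$$H\sigma'(3\sigma+i)+a(i,j),\qquad H\sigma(3\sigma'+j)+b(i,j).$$
For large $H$ this is a quasiconcave NDGOC. If the players' cumulative signs start at $\frac12$ and $-\frac12$, they are interchanged in every round. The second components are then $O(1/t)$-best responses in $(A,B)$. By Lemma 2(ii), if they start near the cycle with large weight, they remain near it. Since the mean signs tend to zero, no limit point of the beliefs is an equilibrium.

## 5 Fictitious Play in General NDGOCs

We now drop quasiconcavity. We first find a very small cycle in a $5\times5$ NDGOC. Then we stabilize it by splitting strategies into slightly different copies. Finally we let an arbitrary game run alongside it.

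### 5.1 A Small Cycle

Let
$$D=\begin{pmatrix}0&0&0&0&0\\-2&-1&-2&3&1\\-21&2&2&6&3\\-22&-2&-18&4&52\\-66&1&1&5&53\end{pmatrix}.$$
From best to worst, the five columns rank the rows as
$$12345,\qquad35124,\qquad35124,\qquad35421,\qquad54321 .$$
So $(D,D^t)$ is an NDGOC. We have $D\mathbf y^*=0$ for $\mathbf y^*=\frac17(1,1,2,2,1)$.

The following table is extended to all $\nu\in\mathbb Z$ with period 10. It satisfies $\mathbf p_{\nu+1}=\mathbf p_\nu+T_\nu D\mathbf e_c$, where $c$ is the column of phase $\nu$.

| phase $\nu$ | pair | $T_\nu$ | $\mathbf p_\nu$ |
|---|---|---|---|
| 0 | (5,4) | 1 | $(0,-7,0,-22,1)$ |
| 1 | (3,4) | 3 | $(0,-4,6,-18,6)$ |
| 2 | (3,1) | 1 | $(0,5,24,-6,21)$ |
| 3 | (2,1) | 1 | $(0,3,3,-28,-45)$ |
| 4 | (2,5) | 1 | $(0,1,-18,-50,-111)$ |
| 5 | (4,5) | 1 | $(0,2,-15,2,-58)$ |
| 6 | (4,3) | 3 | $(0,3,-12,54,-5)$ |
| 7 | (1,3) | 1 | $(0,-3,-6,0,-2)$ |
| 8 | (1,2) | 1 | $(0,-5,-4,-18,-1)$ |
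| 9 | (5,2) | 1 | $(0,-6,-2,-20,0)$ |

The maximal entries of $\mathbf p_\nu$ belong exactly to the rows of phases $\nu-1$ and $\nu$. Phase $\nu+5$ is phase $\nu$ with the players exchanged. Each player follows the cycle $5\to3\to2\to4\to1\to5$ and keeps each strategy for a *run* of two phases. We write $r^-$ for the predecessor of $r$ in this cycle.

Split each strategy $r\neq2$ into three *copies* $r^1,r^2,r^3$, and let strategy 2 be its own single copy. This gives a set $C$ of 13 copies. Each copy $k$ will affect the opponent's payoffs through a *signal* $\mathbf s(k)\in\mathbb R^5$. For a small $\eta>0$, put $\eta_5=-\eta$ and $\eta_1=\eta_3=\eta_4=\eta$, and define
$$\mathbf s(2)=\mathbf e_2,\qquad \mathbf s(r^1)=\mathbf s(r^3)=\mathbf e_r,\qquad \mathbf s(r^2)=\mathbf e_r+\eta_r(\mathbf e_{r^-}-\mathbf e_r).$$

For $g>1$ we define a *reference play* on $(0,\infty)$. Phase $\nu$ has length $g^\nu T_\nu$ and starts at $t_\nu=\sum_{\mu<\nu}g^\mu T_\mu$. In a run of $r\ne2$, the player uses $r^1,r^2,r^3$ in the three thirds of the first phase, and $r^3$ throughout the second.

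In Sections 5.1 and 5.2, $\mathbf X(t)$ and $\mathbf Y(t)$ denote the integrals over $(0,t)$ of the two players' signals, and $\mathbf x=\mathbf X/t$, $\mathbf y=\mathbf Y/t$. Then
$$\mathbf X(g^5t)=g^5\mathbf Y(t),\qquad\mathbf Y(g^5t)=g^5\mathbf X(t). \tag{6}$$
So it suffices to check optimality for player 1 over one period. As $g\to1$ and $\eta\to0$, both $\mathbf x(t)$ and $\mathbf y(t)$ tend to $\mathbf y^*$, uniformly in $t$.

**Lemma 5** *If $g$ is close to 1, and $\eta$ is then chosen small enough, there is a matrix $E$, as close to $D$ as we wish, with the following property. Along the reference play, $E\mathbf Y(t)$ is maximized only by the row being played, except that at a change of rows the old and the new row are tied.*

*Proof* First let $\eta=0$. For even $\nu$, obtain $\mathbf p'_\nu$ from $\mathbf p_\nu$ by changing the entry of the row of phase $\nu-2$, so that its distance from the maximum is divided by $g$. Define $D_g$ by giving the column played in phases $\nu$ and $\nu+1$ the entries
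$$\frac{g^{\nu+2}\mathbf p'_{\nu+2}-g^\nu\mathbf p'_\nu}{g^\nu T_\nu+g^{\nu+1}T_{\nu+1}} .$$
This depends only on $\nu$ modulo 10, and $D_g\to D$ as $g\to1$. Telescoping gives $D_g\mathbf Y(t_\nu)=g^\nu\mathbf p'_\nu$ for even $\nu$.

The lead of the old row over the new row at $t_\nu$, and the reverse lead at $t_{\nu+2}$, are in the ratio $g^\nu T_\nu:g^{\nu+1}T_{\nu+1}$. So these rows are tied exactly at $t_{\nu+1}$. The strict inequalities in the table persist for $g$ near 1, and payoffs are linear within phases. Thus $D_g$ has the required property.

A positive $\eta$ changes $\mathbf Y(t)$ by $O(\eta t)$. Let $[\tau,\tau']$ be a run of row $r$. The vectors $\mathbf Y(\tau)$ and $\mathbf Y(\tau')$ are linearly independent, also at $\eta=0$, because the first is positive while their nonzero difference has a zero entry. Add to row $r$ of $D_g$ a vector of size $O(\eta)$ which is orthogonal to $\mathbf Y(\tau')$ and restores the tie with $r^-$ at $\tau$. By orthogonality and (6), the five corrections do not interfere. Call the result $E$.

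For small $\eta$, the payoff differences still cross zero in the right direction at the changes of rows. All other comparisons were strict, and they persist over one period by compactness. □

### 5.2 Stabilizing the Cycle

Write $E_r$ for row $r$ of $E$, and let $\mathbf f=E_2-E_3$. This vector is close to $(19,-3,-4,-3,-2)$, which is orthogonal to $\mathbf y^*$. So we may assume that
$$\mathbf f\cdot\mathbf y(t)\ne f_c\quad\text{for all }t\text{ and all columns }c. \tag{7}$$
We choose the preferences among copies so that a player's net reaction to a disturbance depends only on the scalar product of the disturbance with $\mathbf f$.

Fix $r\ne2$. Let a run of row $r$ start at $\tau$. Let its first phase have length $3\theta$, and let $c$ be the column played in that phase. Put
$$\mathbf d^0=(E_r-E_{r^-})/(E_{rc}-E_{r^-c}),$$
so that $d^0_c=1$ and $\mathbf d^0\cdot\mathbf Y(\tau)=0$. Let $c^*=5$ if $r=3$, and $c^*=1$ otherwise. By the table, column $c^*$ is not played during the run of $r$.

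**Lemma 6** *For $g$ close to 1 and $\eta$ small, there are $\mathbf d^1,\mathbf d^2\in\mathbb R^5$ such that, for $\mu=1,2$,*

*(a) $d^\mu_c=1$ and $\mathbf d^\mu\cdot\mathbf Y(\tau)=-\mu\theta$;*

*(b) $\mathbf d^0+\eta_r(\mathbf d^2-\mathbf d^1)$ is a linear combination of $\mathbf f$ and $\mathbf 1$;*

*(c) $\mathbf d^\mu\cdot\mathbf s(l)$ is negative if $l$ is a copy of $c^*$, and positive for all other $l\in C$.*

*Proof* By (7), some linear combination $\tilde{\mathbf d}$ of $\mathbf f$ and $\mathbf 1$ has $\tilde d_c=1$ and $\tilde{\mathbf d}\cdot\mathbf Y(\tau)=-\eta_r\theta$. Take any $\mathbf d^1$ satisfying (a), and put $\mathbf d^2=\mathbf d^1+(\tilde{\mathbf d}-\mathbf d^0)/\eta_r$. Then (a) and (b) hold.

Define $\mathbf w$ by $w_c=0$, by $w_{c'}=1$ for $c'\notin\{c,c^*\}$, and by $\mathbf w\cdot\mathbf Y(\tau)=0$. Since $\mathbf y(\tau)$ is close to $\mathbf y^*$, we have $-6<w_{c^*}<-3$. Adding the same multiple of $\mathbf w$ to $\mathbf d^1$ and $\mathbf d^2$ preserves (a) and (b). We show that a large multiple gives (c).

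If $l$ is not a copy of $c$, then $\mathbf w\cdot\mathbf s(l)$ has the required sign once $\eta<1/20$. If $\mathbf s(l)=\mathbf e_c$, then $\mathbf d^\mu\cdot\mathbf s(l)=1$. The only other case is $l=c^2$, where $\mathbf w\cdot\mathbf s(l)=\eta_cw_{c^-}$. It occurs for $(r,c)=(3,4),(4,5),(1,3)$. The respective values are $\eta w_2$, $-\eta w_1$ and $\eta w_5$, and all three are positive. □

Using the vectors belonging to $r$, put
$$\mathbf u(r^1)=0,\qquad\mathbf u(r^2)=\mathbf d^1,\qquad\mathbf u(r^3)=\mathbf d^1+\mathbf d^2,$$
and let $\mathbf u(2)=0$. Let $P$ be the convex hull of the signals. Call a copy $k$ of $r$ *admissible* against $\mathbf y\in P$ if $r$ maximizes $(E\mathbf y)_r$, and $k$ maximizes $\mathbf u(k)\cdot\mathbf y$ among the copies of $r$.

The *signal dynamics* is (1) on $P\times P$, where the target $(\mathbf s(k),\mathbf s(l))$ is admissible at $(\mathbf x,\mathbf y)$ if $k$ is admissible against $\mathbf y$ and $l$ against $\mathbf x$.

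**Lemma 7** *In logarithmic time, the reference curve $(\mathbf x,\mathbf y)$ is a periodic solution of the signal dynamics. Its orbit $\Lambda$ is asymptotically stable and contains no constant solution.*

*Proof* During a run of $r\neq2$, the function $\mathbf d^\mu\cdot\mathbf Y(t)$ is strictly increasing by Lemma 6(c), and it vanishes at $\tau+\mu\theta$ by Lemma 6(a). Together with Lemma 5, this shows that the reference play uses admissible copies. Put $\mathbf Z=(\mathbf X,\mathbf Y)$ and $\rho=g^{10}$. By (6), $\mathbf Z(\rho t)=\rho\mathbf Z(t)$, which gives periodicity.

The admissible copies are unique except at switches. At a switch exactly one player has two admissible copies, and the opponent's signal carries the state transversally through the tie. Hence solutions starting on or near $\Lambda$ are unique over any fixed number of periods. They make the same switches in the same order, and they depend on their starting point in a Lipschitz manner. In particular, no solution on $\Lambda$ is constant.

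Fix $t^*$ inside the last third of a phase. Perturb $\mathbf Z(t^*)$ by a small $(\Delta\mathbf X,\Delta\mathbf Y)\in V\times V$, where $V=\{\mathbf v\in\mathbb R^5:\mathbf 1\cdot\mathbf v=0\}$. The difference between the perturbed and the reference solution changes only near switches.

Suppose that player 1 passes from $r^-$ to $r^1$, $r^2$ and $r^3$. Player 2 sends $\mathbf e_c$ on a neighborhood of $[\tau,\tau+2\theta]$, so $\Delta\mathbf Y$ is constant there. The three switches are delayed by $-\mathbf d^\mu\cdot\Delta\mathbf Y$, for $\mu=0,1,2$. With $\mathbf v=\mathbf e_{r^-}-\mathbf e_r$, the old signal minus the new one equals $\mathbf v$, $-\eta_r\mathbf v$ and $\eta_r\mathbf v$, respectively. The total change in $\Delta\mathbf X$ is therefore
$$-\big[(\mathbf d^0+\eta_r(\mathbf d^2-\mathbf d^1))\cdot\Delta\mathbf Y\big]\,\mathbf v .$$
By Lemma 6(b), the passage acts as
$$(\Delta\mathbf X,\Delta\mathbf Y)\mapsto(\Delta\mathbf X+(\mathbf f\cdot\Delta\mathbf Y)\,\mathbf v_r,\ \Delta\mathbf Y) \tag{8}$$
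for some fixed $\mathbf v_r\in V$. The single switch from row 3 to row 2 also has this form, by the definition of $\mathbf f$. The passages of player 2 are symmetric.

So the perturbation at time $\rho t^*$ is obtained from the one at $t^*$ by a linear map $\Phi$, a product of ten such maps. Each factor fixes pointwise the six-dimensional space
$$W=\{\mathbf f\cdot\Delta\mathbf X=\mathbf f\cdot\Delta\mathbf Y=0\},$$
and induces a shear on the two-dimensional quotient by $W$. Thus $\Phi$ is the identity on $W$ and has determinant 1 on the quotient.

For $\kappa$ near 1, the curve $\kappa\mathbf Z(t/\kappa)$ is also a solution in cumulative form. Let $\Delta^*=\mathbf Z(t^*)-t^*\dot{\mathbf Z}(t^*)\ne0$. The rescaled curve differs from $\mathbf Z$ by $(\kappa-1)\Delta^*$ at $t^*$, and by $\rho(\kappa-1)\Delta^*$ at $\rho t^*$. Hence $\Phi\Delta^*=\rho\Delta^*$. The eigenvalues of $\Phi$ are therefore $\rho$, $1/\rho$, and 1 with multiplicity six.

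Near $\mathbf z^*=\mathbf Z(t^*)/t^*$, the period map of the signal dynamics is $\mathbf z^*+\xi\mapsto\mathbf z^*+\Phi\xi/\rho$. It fixes the direction $\Delta^*$, which is that of the straight piece of $\Lambda$ through $\mathbf z^*$. Its other eigenvalues are $1/\rho$ and $1/\rho^2$. So its iterates stay within $O(|\xi|)$ of $\mathbf z^*$ and converge geometrically to a point of $\Lambda$. With the Lipschitz dependence noted above, this proves asymptotic stability. □

### 5.3 Simulating an Arbitrary Game

Order $C$ by the underlying strategy. Within copies, put $r^1<r^2<r^3$ for $r\ne3$, and $3^3<3^2<3^1$. Order $C\times N$ and $C\times M$ lexicographically.

**Theorem 2** *Let $G=(A,B)$ be any $n\times m$ game, and let $\delta>0$. There are a nonempty open set $\mathcal G$ of NDGOCs with strategy sets $C\times N$ and $C\times M$, a nonempty open set $U\subset S_{13}\times S_{13}$, and a number $\bar t$ with the following property. Take any game in $\mathcal G$, and any simultaneous, alternating or continuous-time FP process with initial weight at least $\bar t$ whose initial marginals on $C$ lie in $U$. Then:*

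*(i) At all times, the second component of every pure best response is a $\delta$-best response in $G$ to the corresponding marginal of the player's belief.*

*(ii) The beliefs stay bounded away from the set of Nash equilibria.*

The initial marginals on $N$ and $M$ are unrestricted, and $\mathcal G$ is open in the space of all $13n\times13m$ games.

*Proof* Let $H>0$ exceed all payoff differences in $A$ and in $B$, and put $\mathbf h=2H(-6,1,1,1,1)$. For $\eta<1/20$, we have $\mathbf h\cdot\mathbf s(l)<-H$ if $l$ is a copy of 1, and $\mathbf h\cdot\mathbf s(l)>H$ otherwise. On the other hand, $\mathbf h\cdot\mathbf y^*=0$. So we can choose $g$, then $\eta$, and then $\alpha>0$, such that Lemmas 5–7 hold and
$$(n+m)\max\{|\mathbf h\cdot\mathbf x|,|\mathbf h\cdot\mathbf y|\}<\delta/2\quad\text{within distance }\alpha\text{ of }\Lambda. \tag{9}$$
We may also assume that $E\mathbf s(l)$ ranks the rows as column $c$ of $D$ does, whenever $l$ is a copy of $c$.

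By Lemmas 7 and 2(i), for small $\alpha$ and $\gamma$ there is no constant $\gamma$-solution within $2\alpha$ of $\Lambda$. Decrease $\gamma$ so that $\gamma<\alpha$ and Lemma 2(ii) holds, with some $\beta$.

If $k$ is a copy of $r$ and $l$ is a copy of $c$, define the payoffs at $((k,i),(l,j))$ by
$$\hat a=(E\mathbf s(l))_r+\epsilon\,\mathbf u(k)\cdot\mathbf s(l)+\epsilon^2\,[a(i,j)+i\,\mathbf h\cdot\mathbf s(l)],$$
$$\hat b=(E\mathbf s(k))_c+\epsilon\,\mathbf u(l)\cdot\mathbf s(k)+\epsilon^2\,[b(i,j)+j\,\mathbf h\cdot\mathbf s(k)].$$
Let $\mathcal G$ consist of the games whose payoffs differ from these by less than $\epsilon^3$. The term containing $\mathbf h$ hides $G$ from every comparison against a pure strategy, but by (9) it almost cancels against the beliefs.

*Complementarities.* Compare a higher strategy of player 1 with a lower one. For small $\epsilon$, the payoff difference in any game of $\mathcal G$ is nonzero and has the sign of its leading term. There are three cases.

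- If the underlying rows differ, the sign is the same as in $D$.
- If the strategies use different copies of the same row $r$, Lemma 6(c) applies. For $r\ne3$ the difference is negative exactly against the copies of 1. For $r=3$ it is positive exactly against the copies of 5.
- If they use the same copy, the sign is that of $\mathbf h\cdot\mathbf s(l)$, which is negative exactly against the copies of 1.

In each case the sign changes only from negative to positive as the opponent's strategy rises. Player 2 is symmetric, so $\mathcal G$ consists of NDGOCs.

*Best responses.* Consider a belief of player 1 with mean signal $\mathbf y\in P$ and marginal $\bar{\mathbf y}\in S_m$. Let $(k,i)$ be an $\epsilon^3$-best response in a game of $\mathcal G$, with $k$ a copy of $r$. Comparison with $(k,i')$ gives
$$(A\bar{\mathbf y})_i\ge(A\bar{\mathbf y})_{i'}-n|\mathbf h\cdot\mathbf y|-3\epsilon\qquad\text{for all }i'. \tag{10}$$
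Comparison with the strategies $(k',i)$ shows that $r$ maximizes $(E\mathbf y)_r$ up to $O(\epsilon)$, and that $k$ maximizes $\mathbf u(k)\cdot\mathbf y$ among the copies of $r$ up to $3\epsilon^2$. By compactness of $P$, for small $\epsilon$ the point $\mathbf y$ lies within $\gamma/4$ of the set against which $k$ is admissible. The same holds for player 2. Fix such an $\epsilon<\delta/6$.

*The process.* Let $U$ consist of the pairs of distributions on $C$ whose mean signals are at distance less than $\beta$ from $\Lambda$. This set is open and nonempty. If $\bar t$ is large, the mean signals of any of the three processes form a $\gamma$-solution of the signal dynamics. They therefore stay within $\alpha$ of $\Lambda$. Now (9), (10) and its analog for player 2 give (i).

The mean signals of a Nash equilibrium form a constant $\gamma$-solution, so their distance from $\Lambda$ is at least $2\alpha$. Mean signals depend linearly on beliefs, and (ii) follows. □

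By (i), the marginals on $N$ and $M$ solve the best response dynamics of $G$ approximately, with an error which vanishes as $\delta\to0$ and $t_0\to\infty$. Lemma 2 then has two consequences. On time windows of any fixed logarithmic length, the marginals are as close as we wish to continuous-time FP processes of $G$. And if they start near an asymptotically stable set of $G$, such as Shapley's cycle, they remain near it forever.

In *logit fictitious play* with noise $\lambda>0$, the players choose simultaneously and independently, with probabilities proportional to $\exp(\text{expected payoff}/\lambda)$. Fixed points of this response map are called logit equilibria.

**Corollary 1** *There is a nonempty open set of $13\times13$ NDGOCs in which, for all sufficiently small noise and all initial conditions, logit fictitious play has positive probability of eventually staying bounded away from all logit and Nash equilibria. In particular, it fails to converge with positive probability.*

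*Proof* Take $n=m=1$ in the preceding proof. For small $\lambda$, logit responses put uniformly almost all probability on $\epsilon^3$-best responses. Hence logit equilibria also give constant $\gamma$-solutions, and their mean signals are at least $2\alpha$ from $\Lambda$.

Every finite history has positive probability. So at any sufficiently large time $t_1$, the beliefs are in $U$ with positive probability. From then on, write the cumulative signals as $\mathbf Z'(t)+\mathbf R(t)$, where $\mathbf R$ is a martingale with $\mathbf R(t_1)=0$, and the increments of $\mathbf Z'$ are the conditionally expected signals. By the Azuma–Hoeffding inequality and a union bound, the event
$$|\mathbf R(t)|\le\gamma t/4\quad\text{for all }t\ge t_1$$
has conditional probability close to 1 if $t_1$ is large.

On this event the interpolated curve $\mathbf Z'(t)/t$ is a $\gamma$-solution in logarithmic time. So the mean signals stay within $\alpha+\gamma/4<2\alpha$ of $\Lambda$. Finally, by the strong law for martingales, any limit of the beliefs is almost surely a logit equilibrium. □

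## 6 Discussion

For alternating play, the only part of diminishing returns that is needed is the ordinal part. The proof of Theorem 1(i) uses nothing about the learning rule beyond Definition 4. The bound of $nm-1$ switches therefore also holds if the players attach arbitrary positive weights to their observations, for example by discounting the past at different rates.

Without a condition on the shape of payoffs, single crossing gives no general guarantee. It restricts comparisons against pure strategies, while a learning player compares against mixtures, and Theorem 2 fits an arbitrary game into this gap. The failure survives perturbations of the payoffs and of the initial beliefs, a change in the order of updating, and small logit noise. Thus ordinal and cardinal complementarities, which share most of their equilibrium theory, differ in their implications for learning.

The results have limits. The simulation in Theorem 2 is approximate, and the set $\mathcal G$ depends on $\delta$. We have not tried to minimize the number 13. Theorem 1 assumes quasiconcavity for both players. Finally, neither theorem decides whether unperturbed FP converges in all nondegenerate games with cardinal strategic complementarities.

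## References

1. Andrade, G. P., Frongillo, R., and Piliouras, G. (2021). Learning in matrix games can be arbitrarily complex. arXiv:2103.03405.
2. Benaïm, M. and Faure, M. (2012). Stochastic approximation, cooperative dynamics and supermodular games. *Annals of Applied Probability* **22**, 2133-2164.
3. Berger, U. (2003). Some notes on learning in games with strategic complementarities. Mimeo, Vienna University of Economics.
4. Berger, U. (2007a). Brown's original fictitious play. *Journal of Economic Theory* **135**, 572-578.
5. Berger, U. (2007b). Two more classes of games with the continuous-time fictitious play property. *Games and Economic Behavior* **60**, 247-261.
6. Berger, U. (2008). Learning in games with strategic complementarities revisited. *Journal of Economic Theory* **143**, 292-301.
7. Brown, G. W. (1951). Iterative solution of games by fictitious play. In: Koopmans, T. C. (ed.), *Activity Analysis of Production and Allocation*. New York, Wiley.
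8. Gaunersdorfer, A. and Hofbauer, J. (1995). Fictitious play, Shapley polygons, and the replicator equation. *Games and Economic Behavior* **11**, 279-303.
9. Hofbauer, J. and Sandholm, W. (2002). On the global convergence of stochastic fictitious play. *Econometrica* **70**, 2265-2294.
10. Krishna, V. (1992). Learning in games with strategic complementarities. HBS Working Paper 92-073, Harvard University.
11. Krishna, V. and Sjöström, T. (1998). On the convergence of fictitious play. *Mathematics of Operations Research* **23**, 479-511.
12. Milgrom, P. and Shannon, C. (1994). Monotone comparative statics. *Econometrica* **62**, 157-180.
13. Monderer, D. and Sela, A. (1997). Fictitious play and no-cycling conditions. Mimeo, The Technion.
14. Rosenmüller, J. (1971). Über Periodizitätseigenschaften spieltheoretischer Lernprozesse. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **17**, 259-308.
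15. Shapley, L. S. (1964). Some topics in two-person games. In: *Advances in Game Theory*, Annals of Mathematics Studies **52**, 1-28.
16. Smale, S. (1976). On the differential equations of species in competition. *Journal of Mathematical Biology* **3**, 5-7.
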